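# Fairness Transferability Subject to Compound Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

After an unknown sequence of covariate and label shifts, unlabeled data no longer determine a classifier's error rates. Can those rates still be equalized across groups? We answer this question for equal opportunity and equalized odds. When the label shifts are shared by all groups, one informative policy satisfies equal opportunity *exactly* on every target consistent with the unlabeled data if and only if the groups' score distributions overlap. No target labels and no bound on the shifts are needed, and the cost in accuracy is linear in the distance between the groups. When the label shifts are group-specific and bounded, exact transfer is impossible. The best advantage over guessing at violation $\epsilon$ is then of order $\epsilon^\alpha$, for an explicit harmonic measure $\alpha\in(0,1)$. With $m$ target labels, the minimax violation is of order $m^{-k/2}$, where $k$ runs through all positive integers as the required accuracy decreases. Equalized odds admits none of these gains.

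## 1 Introduction

A policy that is fair on a *source* distribution may be unfair on the *target* distribution where it is deployed. Two kinds of shift are well understood. *Covariate shift* preserves the law of labels given features, and *label shift* preserves the law of features given labels. Under either one, the source and the unlabeled target data generally identify the target, so fairness can be restored there.

Deployments can undergo both. Chen, Raab, Wang and Liu [1] bound fairness violations under each kind separately. They leave open the *compound* shifts obtained by composing the two, since their bounds would need the unobserved intermediate distributions. There is also a deeper obstacle: a compound shift is not identifiable from unlabeled data [3], so the true positive rates that we wish to equalize are unknown.

Our main result is that these rates can be made equal while remaining unknown. In each group, the true positive rate is an analytic function of one unidentified parameter. We characterize the functions that a policy can produce, and show that overlapping groups can all produce the same nonconstant one. The same structure gives the optimal rates when each group has its own parameter.

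### 1.1 Related Work

**Fairness subject to Distribution Shift:** Besides [1], violations have been bounded or controlled through distances between domains [5], under covariate shift [6], through causal invariance [7, 8], and under changing group proportions [9]. Closest to our setting, Asiaee and Aryan [10] study pure group-specific label shift. There equalized odds is invariant and target disparities are identifiable without labels. Both properties fail for compound shifts. Schrouff et al. [11] find that clinical shifts affect several variables at once, beyond the reach of existing mitigations. They use "compound" more broadly; we use it in the sense of [1].

**Compound Shift:** Compositions of covariate and label shifts are the *factorizable joint shifts* of He et al. [2]. Their normal form and non-identifiability are known [3, 4]. Scott [12] shows that optimal classification at a prescribed acceptance rate survives a larger class of shifts. These works do not equalize error rates across groups. Appendix B credits the sources of our techniques.

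### 1.2 Our Contributions

We first bound the disparity of any fixed policy without reference to intermediate distributions (Proposition 3.1). We then determine what the best policy can achieve, under regularity conditions stated with each theorem.

| Label shifts | Question | Equal opportunity | Equalized odds |
|---|---|---|---|
| Shared, unbounded | Is an informative policy exactly fair on all targets? (Theorem 4.1) | iff score laws overlap | iff score laws coincide |
| Group-specific, bounded | Best advantage at violation $\epsilon$, without labels (Theorem 5.1) | $\asymp\epsilon^{\alpha}$ | $\asymp\epsilon$ |
| Group-specific, bounded | Least violation with $m$ labels (Theorem 5.3) | $\asymp m^{-k/2}$ | $\asymp m^{-1/2}$ |

For shared shifts, we also show that exact transfer is nearly free when the groups are similar (Theorem 4.2), and that it extends to any finite set of labels (Theorem 4.3).

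## 2 Formulation

*Notation is collected in Appendix A, and proofs are in Appendix C.*

### 2.1 Algorithmic Prediction

An example has a feature $X$, a label $Y\in\{0,1\}$, and a group $G\in\mathcal G$, with $n=|\mathcal G|\ge2$ finite. It is *qualified* if $Y=1$. The source $\mathcal S$ defines the *score*
$$p(x,g)=\Pr_{\mathcal S}(Y=1\mid X=x,G=g),$$
which we assume lies in $(0,1)$. A *policy* $\phi$ predicts $\hat Y=1$ with probability $\phi(x,g)$.

We treat source data and unlabeled target data as abundant. The designer therefore knows the score and the target law of $X$ in each group. We write $\mu_g$ for the target law of the score in group $g$.

### 2.2 Statistical Group-Fairness

On a given target, let $Q_g$, $\beta_g$, $\beta_g^+$ and $\beta_g^-$ be the qualification, acceptance, true positive and false positive rates of group $g$. The violations of demographic parity (DP), equal opportunity (EOp) and equalized odds (EO) [13] are
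$$\Delta_{\rm DP}=\max_{g,h}|\beta_g-\beta_h|,\qquad \Delta_{\rm EOp}=\max_{g,h}|\beta^+_g-\beta^+_h|,\qquad \Delta_{\rm EO}=\max_{g,h,\pm}|\beta^\pm_g-\beta^\pm_h|.$$
These agree with the sums used in [1] up to factors depending on $n$.

We measure usefulness by the *advantage* $J_g=\beta_g^+-\beta_g^-$ and its mean $J=\frac1n\sum_gJ_g$. Balanced accuracy in group $g$ is $(1+J_g)/2$. By total probability,
$$\beta_g=\beta_g^-+Q_gJ_g,\qquad \beta_g^+-\beta_g=(1-Q_g)J_g.\tag{1}$$

### 2.3 Compound Distribution Shift

**Definition 2.1.** A *covariate shift* reweights a distribution by a function of $(x,g)$. A *label shift* reweights it by a positive function of $(y,g)$, and is *shared* if that function depends only on $y$. A *compound shift* is a finite sequence of covariate and label shifts.

A shared label shift is the classical one, which preserves $\Pr(X,G\mid Y)$. Case-control sampling and class rebalancing are examples.

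A covariate shift leaves the posterior unchanged. A label shift that moves $Q_g$ to $Q_g'$ adds $\operatorname{logit}Q'_g-\operatorname{logit}Q_g$ to the posterior log-odds. Hence, as in [3, 4], the target posterior in group $g$ is $\eta_{\theta_g}(p(x,g))$, where
$$\eta_\theta(p)=\frac{e^\theta p}{1-p+e^\theta p}$$
and the *offset* $\theta_g$ is the sum of these increments. Call this target $\mathcal T_{\boldsymbol\theta}$. Shared label shifts give all groups the same offset.

Every $\boldsymbol\theta$ is consistent with the unlabeled data: apply the label shift with offsets $\boldsymbol\theta$, then reweight the features to their observed law.

Replacing a policy by its conditional mean given score and group changes no rate on any $\mathcal T_{\boldsymbol\theta}$. We may thus write policies as functions $\phi_g(p)$, with
$$Q_g(\theta)=\int\eta_\theta\,d\mu_g,\qquad \beta_g^+(\theta)=\frac{\int\phi_g\eta_\theta\,d\mu_g}{Q_g(\theta)},\qquad \beta_g=\int\phi_g\,d\mu_g=\lim_{\theta\to\infty}\beta_g^+(\theta).\tag{2}$$
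A policy is *informative* if $J_g(\theta)\neq0$ for some $g$ and $\theta$.

## 3 General Bounds

### 3.1 Lipschitz Conditions

**Proposition 3.1.** For every policy, $\Delta_{\rm DP}$ does not depend on $\boldsymbol\theta$, and each $\beta_g^\pm$ is $\frac14$-Lipschitz in $\theta_g$. Consequently, for EOp and EO,
$$\Delta(\phi,\mathcal T_{\boldsymbol\theta})\le\Delta(\phi,\mathcal T_{\mathbf 0})+\tfrac12\max_g|\theta_g|.$$
If the true law of score and label in group $g$ is within total variation $e$ of its law under $\mathcal T_{\boldsymbol\theta}$, then the true positive rate is within $e/Q_g(\theta_g)$ of $\beta_g^+(\theta_g)$.

The distribution $\mathcal T_{\mathbf 0}$ is a known, pure covariate shift of $\mathcal S$. Any covariate-shift bound therefore extends to compound shifts, given only the total log-odds budget of the label shifts. The last claim shows that our guarantees on true positive rates degrade only linearly under errors in the model.

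### 3.2 Analytic Structure

For a measure or density $\nu$ on $[0,1]$, define the *Cauchy transform*
$$\mathcal C[\nu](w)=\int\frac{d\nu(p)}{w-p},\qquad w\in\Omega:=(\mathbb C\cup\{\infty\})\setminus[0,1].$$
Let $\nu_g(dp)=p\,\mu_g(dp)/Q_g(0)$ be the law of the score among qualified members of $g$ under $\mathcal T_{\mathbf 0}$. Write $f_g$ for its density, when it has one, and $F_g=\mathcal C[\nu_g]$.

With $w=w(\theta)=1/(1-e^\theta)$, we have $\eta_\theta(p)=p(w-1)/(w-p)$. Therefore
$$\beta_g^+(\theta)=R_g(w(\theta)),\qquad R_g:=\mathcal C[\phi_g\nu_g]/F_g.\tag{3}$$
The function $R_g$ is analytic on $\Omega$. Offset $0$ corresponds to $w=\infty$, and the acceptance rate is the limit of $R_g$ as $w\uparrow0$. Let $\mathbb H$ denote the open upper half-plane.

**Lemma 3.2.** Let $R$ be analytic on $\Omega$ and real at real points. Some policy has $R_g=R$ if and only if $RF_g$ and $(1-R)F_g$ both have nonpositive imaginary part on $\mathbb H$.

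We may thus choose the curve of true positive rates first, and recover each group's policy afterwards.

## 4 Shared Label Shifts

In this section all groups have the same unknown offset $\theta$. A policy *transfers exactly* if $\Delta_{\rm EOp}=\Delta_{\rm DP}=0$ for every $\theta\in\mathbb R$.

### 4.1 Exact Transfer

**Theorem 4.1.** Suppose that each $\mu_g$ has a density, and that $\{\sum_gf_g>0\}$ is an interval up to a null set. The following are equivalent.

1. Some informative policy satisfies EOp for all $\theta$ in some open interval.
2. Some policy transfers exactly and has $J_g(\theta)>0$ for all $g$ and $\theta$.
3. The set $\{p:\min_gf_g(p)>0\}$ has positive Lebesgue measure.

In contrast, some informative policy satisfies EO on an open interval of offsets if and only if all the $\mu_g$ are equal.

Exact transfer imposes a continuum of constraints. Even so, any common overlap suffices, for any number of groups and without smoothness.

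### 4.2 The Cost of Exactness

The policy constructed for Theorem 4.1 can have a small advantage. For similar groups, exact transfer is compatible with nearly optimal accuracy.

**Theorem 4.2.** Let $f_*$ be a probability density that is Lipschitz on $\mathbb R$ and positive exactly on an interval $(l,r)\subseteq(0,1)$ containing $\frac12$. There is a constant $C$, depending only on $f_*$, with the following property. If every $f_g-f_*$ is $\delta$-Lipschitz on $\mathbb R$, then some policy transfers exactly, and its error rate on $\mathcal T_{\mathbf 0}$ exceeds the Bayes error by at most $C\delta$ in every group. The order $\delta$ cannot be improved.

The comparison is with the best classifier under no fairness constraint, and $C$ does not depend on the number of groups. The hypothesis covers, for example, Gaussian log-odds with nearby means and variances.

### 4.3 Multiple Labels

Let the labels be $\{\star,1,\dots,d\}$, where $\star$ means qualified, and keep the decision binary. Put $u_j=\Pr_{\mathcal S}(j\mid x,g)/\Pr_{\mathcal S}(\star\mid x,g)$. After a compound shift with shared label shifts, the probability of $\star$ is $1/(1+\langle z,u\rangle)$ for an unknown $z\in(0,\infty)^d$.

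**Theorem 4.3.** Suppose that the target density of $u$ in group $g$ is positive and Lipschitz on a compact convex set $K_g\subset[0,\infty)^d$, and zero elsewhere. Suppose that the sets $K_g$ share an interior point. Then some policy accepts half of each group and, for every $z$, gives all groups the same true positive rate, which exceeds $\frac12$.

## 5 Group-Specific Label Shifts

Now let $\boldsymbol\theta$ range over $\Theta=\prod_g[-B_g,B_g]$, with $0<B_g<\infty$. As in [1], we consider the supremal disparity
$$v(\phi)=\max_{\boldsymbol\theta\in\Theta}\Delta(\phi,\mathcal T_{\boldsymbol\theta}).$$
Constants in this section may depend on $n$, the $\mu_g$ and the $B_g$.

### 5.1 Without Target Labels

Suppose that $\mu_g$ is supported on $[l_g,r_g]$, with $0<l_g<r_g<1$. Put $b_g=1/(e^{B_g}-1)$ and
$$\alpha_g=\frac{\int_0^{l_g}W_g(x)^{-1/2}\,dx}{\int_{-b_g}^{l_g}W_g(x)^{-1/2}\,dx}\in(0,1),\qquad W_g(x)=(x+b_g)(l_g-x)(r_g-x)(1+b_g-x).$$

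**Theorem 5.1.**

1. If $v_{\rm EOp}(\phi)\le\epsilon\le1$, then $(1-Q_g)|J_g|\le3\epsilon^{\alpha_g}$ for all $g$, throughout $\Theta$.
2. Suppose also that each $\mu_g$ has a density bounded away from zero on $[l_g,r_g]$. There is $c>0$ such that, for all small $\epsilon$, some policy has $v_{\rm EOp}\le\epsilon$ and $J_g\ge c\,\epsilon^{\alpha_g}$ for all $g$, throughout $\Theta$.
3. For EO, both statements hold with exponent $1$ and different constants.

In particular, no informative policy is exactly fair on all of $\Theta$. Mixing a fixed classifier with a lottery gives advantage of order $\epsilon$. This is optimal for EO, but polynomially suboptimal for EOp.

### 5.2 With Target Labels

A *learner*, possibly randomized, receives $m$ independent labeled target examples per group and returns a policy. Let $\epsilon_m(a)$ be the infimum of those $\epsilon$ for which some learner, for every $\boldsymbol\theta\in\Theta$, achieves both $J\ge a$ and $\Delta\le\epsilon$ on $\mathcal T_{\boldsymbol\theta}$ with probability at least $\frac34$.

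**Definition 5.2.** A policy is *$k$-balanced* at $\boldsymbol\theta$ if, for some $t$,
$$\int(\phi_g-t)\,\eta_{\theta_g}^{\,j}\,d\mu_g=0\qquad\text{for all }g\text{ and }j=1,\dots,k.$$
Let $a_k(\boldsymbol\theta)$ be the largest value of $J$ on $\mathcal T_{\boldsymbol\theta}$ among such policies, and let $a_k=\inf_\Theta a_k(\boldsymbol\theta)$.

Each $a_k(\boldsymbol\theta)$ is the value of a linear program. Being $1$-balanced is the same as satisfying EOp, so $a_1$ is the advantage that can be guaranteed under EOp when the target is known. Let $a_{\rm EO}$ be the corresponding quantity for EO.

**Theorem 5.3.** Suppose that each $\mu_g$ has infinite support. Then $a_1>a_2>\cdots>0$, $a_k\to0$, and $a_{\rm EO}>0$. For fixed $a$, as $m\to\infty$,
$$\epsilon^{\rm EOp}_m(a)\asymp m^{-k/2}\quad\text{if }a_{k+1}<a<a_k,\qquad\qquad \epsilon^{\rm EO}_m(a)\asymp m^{-1/2}\quad\text{if }0<a<a_{\rm EO}.$$
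For learners restricted to policies that are nondecreasing in the score, $\epsilon_m^{\rm EOp}(a)\gtrsim m^{-1/2}$ for every $a>0$.

The number of labels needed for EOp violation $\epsilon$ thus descends a staircase, $\epsilon^{-2},\epsilon^{-1},\epsilon^{-2/3},\dots$, as the required advantage falls. Every step occurs for every such family of score laws. The faster rates have a price: they require accepting some lower scores more often than some higher ones.

## 6 Synthetic Examples

### 6.1 A Shared Shift in Closed Form

Let $f(p)=\frac8\pi\sqrt{p(1-p)}$, $y=p-\frac12$, and $f_g=(1+2\kappa_gy)f$ with $|\kappa_g|\le\frac12$. The qualification rates $Q_g(0)=1/(4-2\kappa_g)$ range from $\frac15$ to $\frac13$. Consider
$$\phi_g=\frac12+\frac45\left(y-\frac{\kappa_g}{8(1+2\kappa_gy)}\right),$$
which increases with the score and takes values in $[0,1]$.

The semicircle transform $F=\mathcal C[f]$ satisfies $(w-\frac12)F=1+F^2/16$. Hence $\mathcal C[yf]=F^2/16$ and $\mathcal C[y^2f]=F/16+F^3/256$. It follows that
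$$F_g=F\,(1+\kappa_gF/8),\qquad \mathcal C[\phi_gf_g]=\left(\tfrac12+\tfrac F{20}\right)F_g.$$
Since $F(w(\theta))=-4\tanh(\theta/4)$, every group has
$$\beta_g^+(\theta)=\tfrac12-\tfrac15\tanh(\theta/4),\qquad\beta_g=\tfrac3{10}.$$
The unlabeled data allow any true positive rate between $0.3$ and $0.7$, but it is always the same for all groups.

### 6.2 Group-Specific Shifts

If the log-odds of the score range over $[-B_g,B_g]$, then $\alpha_g=\frac12$. Indeed, $x\mapsto x/(2x-1)$ exchanges $[-b_g,0]$ with $[0,l_g]$ and preserves $W_g^{-1/2}|dx|$. The best advantage is then of order $\sqrt\epsilon$ for EOp, against $\epsilon$ for EO.

For uniform scores at offset $0$, the best policy accepts $p>\frac12$ and has $J=\frac12$. Accepting $p\in[\frac4{13},\frac{12}{13}]$ gives $J=\frac{48}{169}\approx0.28$ and is $2$-balanced with $t=\frac{128}{169}$. Its violation is quadratic in the offsets, whereas that of the threshold is linear.

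## 7 Conclusion and Discussion

Compound shifts reverse the picture suggested by pure label shift. There equalized odds transfers automatically, while here it is the hardest of the three criteria to preserve. Equal opportunity can be guaranteed more precisely than the target can be learned, and exactly when the label shifts are shared.

Our policies are randomized and use group membership. We take the source score and target features as known, and control errors in them only through Proposition 3.1. The results do not cover arbitrary changes in the posterior. We leave open the rate at the thresholds $a=a_k$, and the analogue of Theorem 5.1 for multiple labels.

## A Notation

| Symbol | Usage |
|---|---|
| $p$, $\eta_\theta(p)$ | Source score; target posterior at offset $\theta$ |
| $\mu_g$ | Target law of the score in group $g$ |
| $\nu_g$, $f_g$, $F_g$ | Score law of the qualified at offset $0$; its density; its Cauchy transform |
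| $\phi_g$, $R_g$ | Policy; its true positive rate as a function of $w$ |
| $Q_g$, $\beta_g$, $\beta_g^\pm$, $J_g$ | Qualification rate; acceptance rate; true and false positive rates; advantage |
| $c$, $C$ | Positive constants that may change between lines |

## B Extended Discussion of Related Work

**Statistics:** Root-$m$ fairness guarantees go back to Woodworth et al. [14], and Chzhen et al. [15] use unlabeled data to calibrate equal opportunity. A policy that transfers exactly resembles a similar test, whose level is free of a nuisance parameter. Linnik [16] studied such tests by complex analysis. Definition 5.2 is a form of higher-order Neyman orthogonality [17]. The proof of Theorem 5.3 also uses the generalized Neyman–Pearson argument and a many-point version of Le Cam's method.

**Complex Analysis:** The function $\chi_K$ below is the Ahlfors function of a subset of the line [18]. Theorem 5.1(1) applies the classical two-constants argument; see [19, 20] for related power laws in analytic continuation. The functions $\cosh(N\Psi)$ follow the constructions of Chebyshev and Zolotarev. The proof of Theorem 4.3 uses a variant of the Feynman parameter formula.

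## C Omitted Proofs

We use the following standard facts [21, Chapter 3; 22, Chapters I–III]. Boundary values are taken from $\mathbb H$.

**(F1)** A finite signed measure on $[0,1]$ is determined by its Cauchy transform. The transforms of positive measures are exactly the functions that are analytic on $\Omega$, real at real points, zero at $\infty$, and have nonpositive imaginary part on $\mathbb H$. The transform of a nonzero positive measure on $[l,r]$ has argument in $(-\pi,0)$ on $\mathbb H$ and has no zero in $\mathbb C\setminus[l,r]$.

**(F2)** If $f\ge0$ is integrable and nonzero, then for almost every real $x$, $\mathcal C[f]$ has a finite nonzero boundary value with imaginary part $-\pi f(x)$.

**(F3)** A bounded harmonic function on $\mathbb H$ is the Poisson integral of its almost-everywhere boundary values. In particular, suppose that $H$ is bounded and analytic on $\mathbb H$, tends to $0$ at $\infty$, and has real boundary values off $[0,1]$. Then $H=\mathcal C[\xi]$, where $\xi=-\frac1\pi\operatorname{Im}H$ on $\mathbb R$.

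**(F4)** If $e$ is real, Lipschitz on $\mathbb R$, and zero off $[0,1]$, then $\mathcal C[e]$ extends continuously to $\overline{\mathbb H}$. On $[0,1]$ it has imaginary part $-\pi e$ and modulus at most $C\operatorname{Lip}(e)$.

For a compact $K\subset(0,1)$ of positive measure, put
$$\chi_K=\tanh\left(\tfrac14\,\mathcal C[\mathbf 1_K]\right).$$
Off $K$ we have $|\operatorname{Im}\mathcal C[\mathbf 1_K]|<\pi$, so $\chi_K$ is analytic there and $|\chi_K|<1$. It is real on $\mathbb R\setminus K$ and zero at $\infty$. Since $1/(w-p)>-1/p$ for real $w\notin[0,1]$,
$$\chi_K(w(\theta))>\chi_K(0)\quad\text{for all }\theta\in\mathbb R.\tag{4}$$

### Proof of Proposition 3.1

By (2), $\beta_g$ does not depend on the offset. Since $\partial_\theta\log\eta_\theta=1-\eta_\theta$ and $\partial_\theta\log(1-\eta_\theta)=-\eta_\theta$,
$$\partial_\theta\beta_g^+=-\operatorname{Cov}(\phi_g,\eta_\theta\mid Y=1,G=g),\qquad\partial_\theta\beta_g^-=-\operatorname{Cov}(\phi_g,\eta_\theta\mid Y=0,G=g).\tag{5}$$
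A covariance of two $[0,1]$-valued variables has modulus at most $\frac14$.

For the last claim, let $t$ be the true positive rate under the true law. The variable $(\phi_g-t)Y$ lies in an interval of length one. Its mean is $0$ under the true law and $Q_g(\beta_g^+-t)$ under the model. These means differ by at most $e$. ∎

### Proof of Lemma 3.2

If $R=R_g$, the two functions are the transforms of the positive measures $\phi_g\nu_g$ and $(1-\phi_g)\nu_g$.

Conversely, (F1) gives positive measures with $RF_g=\mathcal C[\nu']$ and $(1-R)F_g=\mathcal C[\nu'']$. By uniqueness, $\nu'+\nu''=\nu_g$. Take $\phi_g=d\nu'/d\nu_g\in[0,1]$. ∎

### Proof of Theorem 4.1

Statement 2 plainly implies statement 1.

**Statement 3 implies statement 2.** By (F2) and inner regularity, there are $L>1$ and a compact $K\subset(0,1)$ of positive measure such that
$$|F_g(x)|\le L\pi f_g(x)\qquad\text{for all }g\text{ and almost all }x\in K.$$
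Put $R=\frac12+\chi_K/(2L)$. We check the condition of Lemma 3.2 in every group.

Almost everywhere on $K$,
$$\operatorname{Im}(RF_g)\le-\tfrac\pi2f_g+\frac{|F_g|}{2L}\le0.$$
On $\mathbb R\setminus K$, $R$ is real and positive, so again $\operatorname{Im}(RF_g)\le0$ almost everywhere.

On $\mathbb H$, the real part of $R$ is positive and bounded away from zero. Thus $\arg R+\arg F_g$ is harmonic, with values in $(-\frac{3\pi}2,\frac\pi2)$. The boundary values of $RF_g$ are almost everywhere nonzero with nonpositive imaginary part. Hence the boundary values of this argument lie in $[-\pi,0]$. By (F3), the argument lies in $[-\pi,0]$ throughout $\mathbb H$. The same reasoning applies to $1-R=\frac12-\chi_K/(2L)$.

Lemma 3.2 now gives policies with $R_g=R$ for all $g$. Every group has $\beta_g^+(\theta)=R(w(\theta))$ and $\beta_g=R(0)$. By (1) and (4), $J_g(\theta)>0$.

**Statement 1 implies statement 3.** By the identity theorem, all the $R_g$ equal one function $R$. It is nonconstant by (1) and (2), since the policy is informative. In particular, $\phi_gf_g$ and $(1-\phi_g)f_g$ are nonzero for each $g$.

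On $\mathbb H$, the function
$$U=\arg\mathcal C[\phi_gf_g]-\arg\mathcal C[(1-\phi_g)f_g]\in(-\pi,\pi)$$
is harmonic and equals the principal argument of $R/(1-R)$. By (F2), for almost every $x$ the boundary value $R(x)$ exists and is neither $0$ nor $1$.

Suppose that statement 3 fails, and let $I$ be the interval in the hypothesis. For almost every $x\in I$, there are groups with $f_g(x)=0<f_h(x)$. Formula (3) for $g$ shows that $R(x)$ is real. Taking imaginary parts in $RF_h=\mathcal C[\phi_hf_h]$ then gives $R(x)=\phi_h(x)\in[0,1]$. For $x\notin\overline I$, formula (3) expresses $R(x)$ as a weighted average of $\phi_g$.

Thus $R(x)\in(0,1)$ almost everywhere, and $U$ has boundary values zero. By (F3), $U\equiv0$. Then $R$ is constant, a contradiction.

**Equalized odds.** The rates are real analytic in $\theta$, so EO on an interval gives EO on $\mathbb R$. All groups then share $\beta^-$ and $J$, and by (2) they share $\beta$. Equation (1) gives $(Q_g-Q_h)J\equiv0$. Since $J\not\equiv0$, analyticity gives $Q_g\equiv Q_h$. Finally, $Q_g(\theta)=(w-1)\,\mathcal C[p\mu_g](w)$, so $\mu_g=\mu_h$ by (F1).

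Conversely, if the laws coincide, a common threshold at the median is informative and satisfies EO. ∎

### Proof of Theorem 4.2

Constants here depend only on $f_*$. If $\delta=0$, use the Bayes classifier. If $\delta$ exceeds a fixed constant, use a constant policy and enlarge $C$. We may therefore assume that $\delta>0$ is small.

**Step 1: the common part.** Put $f=\min_gf_g$ and $e_g=f_g-f\ge0$. Then $f-f_*$ is $\delta$-Lipschitz and $e_g$ is $2\delta$-Lipschitz. Both vanish off $[0,1]$.

The transform $\mathcal C[f_*]$ has no real zero: its imaginary part is nonzero on $(l,r)$, and elsewhere its integrand has one sign. By (F4), $F:=\mathcal C[f]$ satisfies $|F|\ge c$ on $[0,1]$. By (F1), it has no other zero in $\overline{\mathbb H}$. Also $|\mathcal C[e_g]|\le C\delta$ on $[0,1]$.

**Step 2: a smoothed threshold.** For $0<\rho\le1$, let
$$\psi(x)=\frac12+\frac{x-\frac12}{2(|x-\frac12|+\rho)},\qquad M(x)=\min\{\psi(x),1-\psi(x)\}=\frac{\rho}{2(|x-\frac12|+\rho)}.$$
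The identity
$$\frac{y}{|y|+\rho}-\frac{y'}{|y'|+\rho}=\frac{y-y'}{|y|+\rho}+\frac{y'}{|y'|+\rho}\cdot\frac{|y'|-|y|}{|y|+\rho}$$
shows that
$$\left|\frac{\psi(x)-\psi(q)}{x-q}\right|\le\frac1{|x-\frac12|+\rho}=\frac{2M(x)}\rho.\tag{6}$$

Define $R=\mathcal C[\psi f]/F$, which is bounded and continuous on $\overline{\mathbb H}$. On $[0,1]$,
$$R=\psi-\frac DF,\qquad D(x):=\int\frac{\psi(x)-\psi(q)}{x-q}f(q)\,dq,\qquad|D|\le\frac{2M}\rho.\tag{7}$$

**Step 3: the tails.** We claim that there is a compact interval $I\subset(l,r)$, with $\frac12$ in its interior, such that $0\le\operatorname{Re}R\le1$ on $[0,1]\setminus I$ for all $\rho$ and all small $\delta$.

Let $R_*$ be given by (7) with $f_*$ in place of $f$. Allow also $\rho=0$, where $\psi$ is a step function. By (6) and dominated convergence, $R_*$ is jointly continuous in $\rho\in[0,1]$ and $x\ne\frac12$. For $x\notin(l,r)$, it is the average of $\psi$ with weights $f_*(q)/|x-q|$, so it lies in $(0,1)$.

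By compactness, $c\le\operatorname{Re}R_*\le1-c$ on $[0,1]\setminus I$ for a suitable $I$, uniformly in $\rho$. On this set, (6), (7) and (F4) give $|R-R_*|\le C\delta$. This proves the claim.

**Step 4: the policy.** By (F3), $RF_g=\mathcal C[\xi_g]$ with $\xi_g=-\frac1\pi\operatorname{Im}(RF_g)$. We have $RF_g=\mathcal C[\psi f]+R\,\mathcal C[e_g]$, and (7) gives $\operatorname{Im}R=-\pi fD/|F|^2$. Therefore
$$\xi_g=f\left(\psi+\frac{D\operatorname{Re}\mathcal C[e_g]}{|F|^2}\right)+e_g\operatorname{Re}R.\tag{8}$$
Choose $\rho=C_1\delta$, with $C_1$ a large constant.

On $I$ we have $f_g\ge c$, so (7) and (8) give $|\xi_g-\psi f_g|\le C\delta|D|\le Mf_g$. On $[0,1]\setminus I$, the bracket in (8) is within $M$ of $\psi$, and $\operatorname{Re}R\in[0,1]$. In both cases,
$$0\le\xi_g\le f_g,\qquad|\xi_g-\psi f_g|\le Mf_g+e_g.$$
Thus $\phi_g=\xi_g/f_g$ is a policy with $R_g=R$ for every $g$. By (2) and (3), it transfers exactly.

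**Step 5: the error.** We have $|\phi_g-\mathbf 1_{p>1/2}|\le2M+e_g/f_g$ and $e_g(p)\le2\delta p$. Since $d\mu_g=Q_g(0)f_g\,dp/p$, the excess error is
$$\int|2p-1|\,|\phi_g-\mathbf 1_{p>1/2}|\,d\mu_g\le2\rho+\int_0^1\frac{e_g(p)}p\,dp\le2\rho+2\delta.$$

**Sharpness.** The functions $1$, $1/p$ and $\min(p,1-p)/p$ are linearly independent on $(l,r)$. Choose a $1$-Lipschitz function $e$, compactly supported there, that is orthogonal to the first two but not the third.

For small $\delta$, consider two groups with densities $f_*$ and $f_*+\delta e$. They have the same qualification rate $Q_g(0)=(\int f_g/p)^{-1}$, and their Bayes errors differ by a nonzero multiple of $\delta$. Exact transfer also equalizes $\beta_g$ and $\beta_g^+$, so it equalizes the error rates. One group therefore has excess error at least $c\delta$. ∎

### Proof of Theorem 4.3

Choose a ball $A$ and a vector $s$ with positive entries such that the closures of $A$ and $A+s$ lie in the interior of every $K_g$. Let $q$ be uniform on $A$ and independent of $u$.

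Fix a group, and write $f$ for the density of $u$ and $K$ for its support. For $0<\tau<1$, the density of $(1-\tau)u+\tau q$ is
$$f_\tau(x)=(1-\tau)^{-d}\,\mathbb E_q\,f\!\left(x+\tfrac\tau{1-\tau}(x-q)\right).$$
Define $\tilde f_\tau$ in the same way with $q+s$ in place of $q$. Both vanish off $K$, by convexity. Both are at most $\min\{(1-\tau)^{-d}\|f\|_\infty,\ \tau^{-d}/|A|\}\le C$.

We claim that, uniformly over interior points $x$ of $K$,
$$\int_0^1|f_\tau(x)-\tilde f_\tau(x)|\,\frac{d\tau}\tau\le C.\tag{9}$$
Let $\rho=\operatorname{dist}(x,\partial K)$, $L=\operatorname{diam}K$, and $r_0=\operatorname{dist}(A\cup(A+s),\partial K)$.

- If $\tau<\rho/(2L)$, every argument of $f$ lies in $K$, within $2L\tau$ of $x$. Both densities are then $f(x)+O(\tau)$.
- If $\tau>\rho/r_0$, both densities vanish at $x$. Indeed, $K$ contains the ball of radius $\tau r_0$ about $(1-\tau)u+\tau q$, and likewise with $q+s$.
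- The remaining range contributes at most $C\log(2L/r_0)$.

This proves (9). Hence $\xi_g=\int_0^1(f_\tau-\tilde f_\tau)\,d\tau/\tau$ is essentially bounded and supported on $K_g$. For one small $c>0$, common to all groups, $\phi_g=\frac12+c\,\xi_g/f$ is a policy.

For positive $a,b,b'$, direct integration gives
$$\int_0^1\left[\frac1{(1-\tau)a+\tau b}-\frac1{(1-\tau)a+\tau b'}\right]\frac{d\tau}\tau=\frac{\log(b'/b)}a.$$
Apply this to the affine function $\ell(u)=1+\langle z,u\rangle$. By (9) and Fubini's theorem,
$$\int\frac{\xi_g(x)}{\ell(x)}\,dx=\mathbb E\left[\frac1{\ell(u)}\right]\cdot\mathbb E\log\frac{\ell(q+s)}{\ell(q)}.$$
The first factor is the group's qualification rate. The true positive rate is therefore $\frac12+c\,\mathbb E\log(\ell(q+s)/\ell(q))$. This exceeds $\frac12$ and does not depend on the group. Taking $z=0$ gives $\int\xi_g=0$, so the acceptance rate is $\frac12$. ∎

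### Proof of Theorem 5.1

Fix $g$ and drop it from $l,r,b,\alpha$. Let $\Omega'=(\mathbb C\cup\{\infty\})\setminus[l,r]$, on which $R_g$ is analytic. The offsets $[-B_g,B_g]$ correspond to the arc
$$E=(\mathbb R\cup\{\infty\})\setminus(-b,1+b).$$

Let $\Psi(w)$ be a positive multiple of the Schwarz–Christoffel integral $\int_{-b}^wW_g^{-1/2}$, scaled to map $\mathbb H$ onto a rectangle of height $\pi$. It sends $-b,l,r,1+b$ to $0,\lambda,\lambda+i\pi,i\pi$ for some $\lambda>0$. Thus $E$ maps to the left side, $[l,r]$ maps to the right side, and $\Psi(0)=(1-\alpha)\lambda$.

By reflection, $\omega=1-\operatorname{Re}\Psi/\lambda$ extends harmonically to $\Omega'\setminus E$. It has boundary values $1$ on $E$ and $0$ on $[l,r]$. So $\alpha=\omega(0)$ is the harmonic measure of $E$ seen from $0$.

**Part 1.** It suffices to treat $\epsilon>0$ and $\phi_g$ not almost everywhere constant. Choose $h\ne g$, and put $t=\beta_h^+(0)$ and $V=R_g-t$. The offsets vary independently, so $|V|\le\epsilon$ on $E$.

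For real $y$ with $|y|\ge1$, the measure $(\phi_g-t-y)\nu_g$ is nonzero and has one sign. By (F1), $V$ omits the value $y$ on $\Omega'$. This includes the point $\infty$, because the measure has nonzero total mass.

The map $\zeta\mapsto2\zeta/(1+\zeta^2)$ sends the unit disc conformally onto $\mathbb C\setminus\{y\in\mathbb R:|y|\ge1\}$. Hence $V=2\Phi/(1+\Phi^2)$ for an analytic $\Phi$ with $|\Phi|<1$. We have $|\Phi|\le|V|$ everywhere, and $|V|\le2|\Phi|$ wherever $V$ is real.

The maximum principle on $\Omega'\setminus E$ gives $\log|\Phi|\le\omega\log\epsilon$. Therefore $|\beta_g-t|=|V(0)|\le2\epsilon^\alpha$. By (1),
$$(1-Q_g)|J_g|\le\epsilon+2\epsilon^\alpha\le3\epsilon^\alpha.$$

**Part 2.** For an integer $N\ge1$, the function $\cosh(N\zeta)$ is real on the top, left and bottom sides of the rectangle. By Schwarz reflection, $\cosh(N\Psi)$ extends analytically to all of $\Omega'$. Its modulus is at most $e^{N\lambda}$ there, and at most $1$ on $E$.

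Put $\chi=\chi_{[l,r]}$ and $H_N=e^{-N\lambda}\cosh(N\Psi)\,\chi$. By (F3), $H_N=\mathcal C[\xi_N]$, where $\xi_N$ is supported on $[l,r]$ and $|\xi_N|\le1/\pi$. Let $c_0>0$ be a lower bound for $f_g$ on $[l,r]$. Then $\phi_g=\frac12-c_0\xi_N/f_g$ is a policy, and
$$R_g=\frac12-c_0e^{-N\lambda}\cosh(N\Psi)\,\frac{\chi}{F_g}.$$

The ratio $\chi/F_g$ is analytic on $\Omega'$, including $\infty$, so it is bounded on $E$. It is positive at $0$, where numerator and denominator are both negative. Consequently,
$$|\beta_g^+(\theta)-\tfrac12|\le Ce^{-N\lambda}\quad(|\theta|\le B_g),\qquad\beta_g\le\tfrac12-ce^{-\alpha N\lambda}.$$
In each group take the least $N$ with $Ce^{-N\lambda}\le\epsilon/2$. Then $v_{\rm EOp}\le\epsilon$, and $(1-Q_g)J_g\ge c\epsilon^\alpha-\epsilon/2$. Since $\alpha<1$, the claim follows for small $\epsilon$.

**Part 3.** Let primes denote rates at a second offset. Since $\beta_g$ is unchanged, (1) gives
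$$(Q_g-Q_g')J_g=Q_g'(\beta_g^{+\prime}-\beta_g^+)+(1-Q_g')(\beta_g^{-\prime}-\beta_g^-).$$
Suppose that $\Delta_{\rm EO}\le\epsilon$ at two offset vectors differing only in coordinate $g$. Comparison with any other group bounds both differences on the right by $2\epsilon$. Hence
$$|Q_g-Q_g'|\,|J_g|\le2\epsilon.\tag{10}$$
As $Q_g$ is strictly increasing, one of the offsets $\pm B_g$ makes $|Q_g-Q_g'|\ge c$. This gives $|J_g|\le C\epsilon$.

Conversely, $\phi_g(p)=\epsilon p$ has $v_{\rm EO}\le\epsilon$ and
$$J_g=\epsilon\,\frac{\operatorname{Cov}_{\mu_g}(p,\eta_{\theta_g})}{Q_g(1-Q_g)}\ge c\epsilon.\qquad∎$$

### Proof of Theorem 5.3

We use three observations. The policies form a weakly compact subset of $\prod_gL^2(\mu_g)$. At a fixed offset, each rate and each of its derivatives in the offset is weakly continuous in the policy. Derivatives of any fixed order are bounded on $\Theta$, uniformly over policies.

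**Step 1: balance means flatness.** With $q=\eta_\theta$ and $y=1-e^s$,
$$\eta_{\theta+s}=\frac{e^sq}{1-yq}=e^s\sum_{j=1}^ky^{j-1}q^j+(yq)^k\eta_{\theta+s}.$$
Integrate this against $(\phi_g-t)\,d\mu_g$. If $\phi$ is $k$-balanced at $\boldsymbol\theta$, then $t\in[0,1]$ and
$$|\beta_g^+(\theta_g+s)-t|\le|e^s-1|^k\qquad\text{for all }g\text{ and }s.\tag{11}$$
Conversely, if $\beta_g^+(\theta_g+s)=t+O(s^k)$ for all $g$, comparing powers of $y$ shows that $\phi$ is $k$-balanced.

**Step 2: the thresholds are positive and attained.** The functions $1,\eta_\theta,\dots,\eta_\theta^k$ are linearly independent in $L^2(\mu_g)$, because the support is infinite. Their Gram matrix is continuous in $\theta$. Hence, for any $\mathbf y\in\mathbb R^{k+1}$, some polynomial $\varphi_g$ in $\eta_{\theta_g}$ satisfies
$$\int\varphi_g\,\eta_{\theta_g}^j\,d\mu_g=y_j\quad(0\le j\le k),\qquad\|\varphi_g\|_\infty\le C_k|\mathbf y|,\tag{12}$$
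uniformly on $\Theta$.

Take $\phi_g=\frac12+c\varphi_g$ with $c$ small. The choice $\mathbf y=(-1,0,\dots,0)$ gives a $k$-balanced policy with $J\ge c$, so $a_k>0$. The choice $k=1$ and $\mathbf y=(Q_g,Q_g)$ gives $\beta_g^+=\frac12+c$ and $\beta_g^-=\frac12$, so $a_{\rm EO}>0$.

By weak compactness, each $a_k(\boldsymbol\theta)$ is attained. Let $\phi$ attain it, and fix $\kappa\in(0,1)$. The policy $(1-\kappa)\phi+\kappa/2$ is $k$-balanced at $\boldsymbol\theta$ and bounded away from $0$ and $1$. As $\boldsymbol\theta'\to\boldsymbol\theta$, a uniformly small correction from (12) makes it $k$-balanced at $\boldsymbol\theta'$. Thus $\liminf a_k(\boldsymbol\theta')\ge(1-\kappa)a_k(\boldsymbol\theta)$. So $a_k(\cdot)$ is lower semicontinuous, and it attains its infimum at some $\boldsymbol\theta^*$.

**Step 3: the thresholds decrease strictly to zero.** Let $(\phi,t)$ attain $a_k(\boldsymbol\theta^*)$. Since $J>0$, we have $0<t<1$. Fix $g$ and put $q=\eta_{\theta_g^*}$. By (1), the function $Z=t-\phi_g$ maximizes $\int Z\,d\mu_g$ subject to
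$$t-1\le Z\le t,\qquad\int Zq^j\,d\mu_g=0\quad(1\le j\le k).$$

By (12), zero is interior to the set of attainable moment vectors, so Lagrange multipliers exist. That is, for some polynomial $P$ of degree at most $k$ with $P(0)=1$, the function $Z$ maximizes $\int ZP(q)\,d\mu_g$ under the pointwise constraints alone. Hence $Z=t$ where $P(q)>0$, and $Z=t-1$ where $P(q)<0$.

Since $P$ has finitely many zeros, $\int Z\,qP(q)\,d\mu_g>0$. A $(k+1)$-balanced policy would make this integral zero. No maximizer is therefore $(k+1)$-balanced, and
$$a_{k+1}\le a_{k+1}(\boldsymbol\theta^*)<a_k.$$

As $k\to\infty$, any weak limit point $(\phi,t)$ of maximizers at $\mathbf 0$ satisfies $\int(\phi_g-t)p^j\,d\mu_g=0$ for all $j\ge1$. Polynomial approximation gives $\phi_g=t$ almost everywhere, so $J=0$. Thus $a_k\le a_k(\mathbf 0)\to0$.

**Step 4: upper bounds.** In each group, choose $\hat\theta_g$ from a finite $m^{-1/2}$-net of $[-B_g,B_g]$ so that $Q_g(\hat\theta_g)$ is closest to the mean observed label. We have $\partial_\theta Q_g=\int\eta_\theta(1-\eta_\theta)\,d\mu_g\ge c$. By Chebyshev's inequality, $\max_g|\hat\theta_g-\theta_g|\le Cm^{-1/2}$ with probability at least $\frac34$.

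Return a policy attaining $a_k(\hat{\boldsymbol\theta})$. On this event, $J\ge a_k-Cm^{-1/2}\ge a$ for large $m$, and (11) gives $\Delta_{\rm EOp}\le Cm^{-k/2}$. For EO, return the best EO policy for $\mathcal T_{\hat{\boldsymbol\theta}}$ and apply the Lipschitz bound of Proposition 3.1.

**Step 5: one policy must serve many targets.** Fix $\boldsymbol\theta^\circ\in\Theta$ and $k\ge1$. Put $N=2(k+1)$ and $\zeta=1/(N\sqrt{nm})$. For large $m$, $\Theta$ contains a product grid with $N$ points per axis, spacing $\zeta$, and a corner at $\boldsymbol\theta^\circ$.

Bernoulli laws whose log-odds differ by $s$ have Kullback–Leibler divergence at most $s^2/8$. The features have the same law on all targets. By Pinsker's inequality, the sample law at each grid point is within total variation $N\zeta\sqrt{nm}/4=\frac14$ of the sample law at $\boldsymbol\theta^\circ$.

Call a grid point *good* for a policy if $J\ge a$ and $\Delta\le\epsilon$ there. Run a learner that achieves $(a,\epsilon)$ on data from $\boldsymbol\theta^\circ$. Each grid point is good for its output with probability at least $\frac12$. Hence, for some single output policy, at least half of the grid is good. For this policy and every $g$, some grid line in direction $g$ contains at least $k+1$ good points.

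**Step 6: the EOp lower bound.** Let $a>a_{k+1}$, and choose $\boldsymbol\theta^\circ$ with $a_{k+1}(\boldsymbol\theta^\circ)<a$. Suppose that learners achieve $\epsilon=o(m^{-k/2})=o(\zeta^k)$ along a subsequence of $m$. Take the policies supplied by Step 5.

On a grid line in direction $g$, the rates of the other groups are constant. So $\beta_g^+$ is within $\epsilon$ of a constant at $k+1$ offsets. These offsets are at least $\zeta$ apart and lie within $N\zeta$ of $\theta_g^\circ$.

For $1\le j\le k$, a $j$th divided difference at these offsets is $O(\epsilon\zeta^{-j})=o(1)$. It equals $\partial_\theta^j\beta_g^+/j!$ at some intermediate point. Since the next derivative is uniformly bounded,
$$\partial_\theta^j\beta_g^+(\theta_g^\circ)\to0\qquad\text{for all }g\text{ and }1\le j\le k.$$
Comparison with any good point also gives $\Delta_{\rm EOp}\to0$ and $J\ge a-o(1)$ at $\boldsymbol\theta^\circ$.

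By Step 1, a weak limit point of these policies is $(k+1)$-balanced at $\boldsymbol\theta^\circ$ and has $J\ge a$. This contradicts the choice of $\boldsymbol\theta^\circ$. Hence $\liminf_m m^{k/2}\epsilon_m^{\rm EOp}(a)>0$.

For nondecreasing policies, repeat the argument with $k=1$, any $\boldsymbol\theta^\circ$, and any $a>0$. These policies form a closed convex set, so the weak limit is nondecreasing. It has $\partial_\theta\beta_g^+(\theta_g^\circ)=0$. Since $\eta_\theta$ is strictly increasing, (5) forces each $\phi_g$ to be constant almost everywhere. This contradicts $J\ge a$.

**Step 7: the EO lower bound.** Apply Step 5 with $k=1$, and take two good points on a line in direction $g$. Their qualification rates differ by at least $c\zeta$. At either point, $J_g\ge J-2\epsilon\ge a-2\epsilon$. By (10), $c\zeta(a-2\epsilon)\le2\epsilon$. Therefore $\epsilon\gtrsim m^{-1/2}$. ∎
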